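# Dimension-Free Square-Root Acceleration of Unadjusted Hamiltonian MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an unadjusted Hamiltonian Monte Carlo algorithm for $\mu(dx)\propto e^{-U(x)}dx$, where $U:\mathbb R^d\to\mathbb R$ is $K$-strongly convex with $L$-Lipschitz gradient. Write $\kappa=L/K$. For every $\alpha>0$, the algorithm reaches accuracy $\varepsilon$ in $L^2$-Wasserstein distance from a cold start with
$$O_\alpha\big(\kappa^{1/2}\,(\kappa+d/(K\varepsilon^2))^{\alpha}\big)$$
gradient evaluations in expectation. Stratified Monte Carlo time integration was known to give $\kappa^{5/3}(d/(K\varepsilon^2))^{1/3}$, up to a logarithm. The new bound has optimal exponents and, like the old one, does not depend on $d$ once the relative accuracy $\varepsilon/\sqrt{d/K}$ is fixed. It extends to semiconvex potentials that satisfy a log-Sobolev inequality.

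## 1 Introduction

Unadjusted Hamiltonian Monte Carlo (uHMC) samples from $\mu\propto e^{-U}$ by integrating Hamiltonian dynamics numerically, with no Metropolis correction. We study its cost for rough targets, meaning that $U$ is $K$-strongly convex, $\nabla U$ is $L$-Lipschitz, and nothing is assumed about higher derivatives.

For such targets, Bou-Rabee and Marsden [2] proved that uHMC with a stratified Monte Carlo integrator reaches accuracy $\varepsilon$ in the $L^2$-Wasserstein distance $W_2$, from an initial law $\nu$, with
$$O\Big(\kappa^{5/3}\Big(\frac{d}{K\varepsilon^2}\Big)^{1/3}\log^+\frac{W_2(\mu,\nu)}{\varepsilon}\Big)\quad\text{gradient evaluations.}\tag{1}$$
The dimension enters (1) only through the ratio of $\varepsilon$ to the natural length $\sqrt{d/K}$. We call a bound with this property *dimension-free*. This paper finds the best exponents that a dimension-free bound can have.

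### 1.1 State of the Art

The randomized midpoint method of Shen and Lee [19] is dimension-free and lowers the exponent $5/3$ to $7/6$. Smoothed Picard HMC [4] needs $\tilde O(\kappa^2+\kappa^{7/6}(d/(K\varepsilon^2))^{1/6})$ evaluations.

Smaller powers of $\kappa$ are available with a power of $d$. Exact simulation of diffusions gives $\tilde O(\kappa^{2/3}d^{1/3})$ in total variation [5]. Accelerated proximal methods give $\tilde O(\kappa^{1/2}d^{1/4})$ from a warm start [3, 20].

In another direction, OpenAI [17] showed that $O_\alpha(d^\alpha)$ queries suffice at $\kappa=2$ and constant total variation error. Guo et al. [10] extended this to $O_\alpha(\kappa(d+\kappa+1/\varepsilon)^\alpha)$ under a log-Sobolev inequality. These bounds are not dimension-free, and in total variation they cannot be: Zhou and Suzuki [21] proved a lower bound of $\exp(\Omega(\log^{1/3}d))$ at $\kappa=2$. Gaussian targets already require $\tilde\Omega(\min(\sqrt\kappa,d))$ queries [7].

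### 1.2 Short Summary of Main Results

Theorem 5 replaces (1) by
$$C_\alpha\,\kappa^{1/2}\Big(\kappa+\frac d{K\varepsilon^2}\Big)^{\alpha}\quad\text{expected gradient evaluations, for every }\alpha>0.\tag{2}$$
At fixed relative accuracy the cost is therefore $\kappa^{1/2+o(1)}$, however large $d$ is. Theorem 6 allows $\nabla^2U\succeq-L_-I$ and asks only that $K$ be a log-Sobolev constant. The factor $\kappa^{1/2}$ then becomes $\sqrt{LL_-}/K$.

The algorithm is a leapfrog scheme for a Gaussian smoothing of $\mu$, with friction of order $\kappa^{-1/2}$. Three ingredients make it work.

1. A high-order integrator, corrected at Poisson times, produces entropy at a rate that is quadratic in its residuals. The residuals are negligible at equilibrium.
2. Away from equilibrium, the residuals are paid for by a friction built from Hessians at the algorithm's own query points.
3. This friction is arranged so that the mean force remains restoring. A second-difference inequality for $W_2^2$ then gives the accelerated rate.

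Numerical errors of size $\tau\sqrt d$, with $\tau$ independent of $d$, are not small in total variation. We therefore prove the entropy estimates for the implemented chain itself.

Several ideas come from earlier work.

- Smoothing, collocation, and recursion through the heat flow are used as in [4].
- Hiding gradient noise in a Gaussian variable, by a measure-preserving flow and a recursion on the smoothing radius, is the idea of [17]. We prove the version we need.
- Using the second variation of $W_2^2$ for acceleration is due to Lu [16].
- Restarts use the proximal sampler [12, 6] and a shifted entropy inequality in the style of [1].
- Poisson corrections appear in [11], and Hessian-dependent friction in [13, 14].

The result concerns oracle complexity in exact arithmetic. The constant $C_\alpha$ is very large, and the finite-difference steps of Section 3.8 are very small. We make no claim of practicality.

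### 1.3 Organization of the Paper

Section 2 defines the algorithm and derives the theorems from one statement about its velocity updates, Proposition 2. Section 3 constructs these updates and proves that statement.

## 2 uHMC with Hessian-Damped Randomized Time Integration

### 2.1 Assumptions

**Assumption 1.** The function $U$ is continuously differentiable, and:

- **A.1** A point $x_0$ with $|\nabla U(x_0)|^2\le Ld$ is given.
- **A.2** $\nabla U$ is $L$-Lipschitz.
- **A.3** $U$ is $K$-strongly convex.

In [2] the minimizer is the origin, so A.1 holds there. From an arbitrary initial law $\nu$, accelerated gradient descent [15] finds such a point with $O(\sqrt\kappa\log(2\kappa+W_2(\mu,\nu)\sqrt{L/d}))$ additional evaluations in expectation.

We rescale so that $L=1$. Until Section 3.8 we take $U\in C^2$, and an *oracle call* returns a gradient or a Hessian-vector product. Section 3.8 removes both conveniences.

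### 2.2 Notation

We write $\gamma$ for a standard Gaussian law and $Z,Z'$ for fresh standard Gaussian vectors. Random variables stand for their laws inside $\mathrm{KL}$ and $W_2$, and $\mathrm{KL}(u)=\mathrm{KL}(u\,|\,\gamma)$. Put
$$e^{-U_r}=e^{-U}*\mathcal N(0,r^2I),\qquad\mu_r\propto e^{-U_r},\qquad\mu_{a,r}(dx)\propto e^{-U(x)-|x-a|^2/2r^2}dx,$$
$$G(a,r)=\nabla U_r(a)=\int\nabla U\,d\mu_{a,r}.$$

Fix a *base* $(a,r)$. For $\mathbf c\in\mathbb R^m$ with $|\mathbf c|<r$ and $\omega\in(\mathbb R^d)^m$, let $\mathbf c\cdot\omega=\sum c_i\omega_i$ and $r_{\mathbf c}=(r^2-|\mathbf c|^2)^{1/2}$. Define
$$\nu^{a,r}_{\mathbf c}(d\omega)=\exp\big(U_r(a)-U_{r_{\mathbf c}}(a+\mathbf c\cdot\omega)\big)\,\gamma(d\omega).$$
This is a $1$-strongly log-concave probability measure, under which $E\omega_i=-c_iG(a,r)$. The heat equation gives $\partial_{c_i}\nu_{\mathbf c}=\operatorname{div}_{\omega_i}(\nu_{\mathbf c}G)$. Hence the *exact flow*
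$$d\omega=-G(a+\mathbf c\cdot\omega,r_{\mathbf c})\,d\mathbf c\tag{3}$$
transports $\nu_{\mathbf c}$ along any path $\mathbf c(t)$.

Under $\nu_{\mathbf c}$, the law of $a+\mathbf c\cdot\omega$ depends on $\mathbf c$ only through $r'=r_{\mathbf c}$. We denote it by $P_{a,r}^{r'}$. For $X\sim\mu$, it is the law of $p=X+r'Z$ given $p+|\mathbf c|Z'=a$. These kernels therefore compose, and
$$\int\mu_{p,r'}\,P^{r'}_{a,r}(dp)=\mu_{a,r},\qquad\int G(p,r')\,P_{a,r}^{r'}(dp)=G(a,r).\tag{4}$$

There is one small parameter $\sigma$, and $\kappa$ is at most a fixed power of $1/\sigma$. Set $\varrho=\sigma^{1/1000}$. We use two conventions.

- $\Lambda$ denotes a quantity bounded by $\sigma^{-o(1)}$ as $\sigma\to0$.
- A statement containing $\tau$ means that, for every fixed $N$, the construction can be tuned so that the statement holds with $\tau=\sigma^N$ for all small $\sigma$.

Both symbols may change from line to line. The constants $C$, the rates in $o(1)$, and the threshold for $\sigma$ may depend on the fixed exponents, but never on $d$ or $U$. Recursions are stopped at thresholds $\tau_0$, which are powers of $\sigma$ chosen before the interpolation degrees. Thus $\tau$ absorbs fixed powers of $\kappa$ and of the inverse radii.

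### 2.3 Definition of the Algorithm

Let $h=\varrho\sigma/2$ and $\beta=h\kappa^{-1/2}$. The velocity is updated by two *half kicks*.

**Proposition 2 (Half kicks).** *For each $y$ there are randomized updates $v\mapsto v+\Delta^\pm v$, each using $\Lambda$ oracle calls in expectation, with the following properties. Assign to $\Delta^-$ the source $\nu^{y,\sigma}_{-h}$ and target $\gamma$. Assign to $\Delta^+$ the source $\gamma$ and target $\nu_h^{y,\sigma}$.*

*Let $v$ have any law, with entropy $\mathcal K<\infty$ relative to the source, and put $S=d+|\nabla U(y)|^2+\mathcal K$. Then the output has entropy at most $\mathcal K+\tau S$ relative to the target. Moreover, for every $\delta\in\mathbb R^d$,*
$$\langle\delta,E\Delta^\pm v+hG(y,\sigma)\rangle\le a_\pm h\,\langle\delta,G(y,\sigma)-G(y-\delta,\sigma)\rangle+h\mathcal K+\tau(S+|\delta|^2),\tag{5}$$
*where $a_-=0.8$ and $a_+=1.1$.*

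What matters below is that $a_-+a_+<2$.

**Definition 3 (A run of uHMC).** Given $x$, draw $v_0\sim\gamma$ and set $y_0=x+\sqrt{\sigma^2-h^2}\,Z+hv_0$. The step from $(y_n,v_n)$ is as follows.

1. Apply $\Delta^-$ at $y_n$.
2. Replace $v$ by $e^{-\beta}v+\sqrt{1-e^{-2\beta}}\,Z$.
3. Apply $\Delta^+$ at $y_n$, and call the result $v_{n+1}$.
4. Set $y_{n+1}=y_n+2hv_{n+1}$.

Perform $n_*=\lceil\sigma^{-2}/\beta\rceil$ steps. Output $y_n$ with probability proportional to $n(n_*-n)$.

### 2.4 $L^2$-Wasserstein Decay

We measure the input by
$$\mathcal E(x)=\inf_\rho\big\{\mathrm{KL}(\rho\,|\,\mu)+\sigma^{-2}W_2^2(x,\rho)\big\}.$$
Talagrand's inequality gives $W_2^2(x,\mu)\le3\kappa\,\mathcal E(x)$. We also have
$$\mathrm{KL}(x+rZ\,|\,\mu_r)\le\mathcal E(x)\qquad\text{for }r^2\ge\sigma^2/2.\tag{6}$$
To see this, integrate the inequality $Eg(x+rZ)\le\log Ee^{g(x'+rZ)}+|x-x'|^2/2r^2$ over a coupling of $x$ and $x'\sim\rho$, and use the variational formula for entropy.

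**Theorem 4 (Decay over one run).** *Under A.2 and A.3, a run makes at most $\sigma^{-4}\sqrt\kappa$ oracle calls in expectation, and its output satisfies*
$$W_2^2(y,\mu_\sigma)\le C\sigma^2\kappa\,\mathcal E(x)+\tau d.$$

*Proof.* The cost is $\Lambda n_*$. Let $\pi_\pm(dy\,dv)=\mu_\sigma(dy)\nu^{y,\sigma}_{\pm h}(dv)$. Under $\pi_\pm$, the variables $y\pm hv$ and $v$ are independent, with laws $\mu_{\sqrt{\sigma^2-h^2}}$ and $\gamma$. So step 4 maps $\pi_+$ to $\pi_-$.

Let $\mathcal H_n=\mathrm{KL}(y_n,v_n\,|\,\pi_-)$, and let $\mathcal K_n$ be its conditional part, that of $v_n$ given $y_n$. By (6), $\mathcal H_0\le\mathcal E(x)$. Step 2 contracts the conditional entropy by $e^{-2\beta}$. Also $E|\nabla U(y_n)|^2\le C\kappa(d+\mathcal H_n)$. Proposition 2 therefore gives
$$\mathcal H_{n+1}\le\mathcal H_n-\beta\mathcal K_n+\tau(d+\mathcal H_n).$$
Consequently $\max_n\mathcal H_n$ and $\beta\sum_n\mathcal K_n$ are at most $\mathcal E':=2\mathcal E(x)+\tau d$.

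Put $w_n=\frac12W_2^2(y_n,\mu_\sigma)$. By Lemma 8(i) below, $U_\sigma$ is $(2\kappa)^{-1}$-strongly convex, so $w_n\le2\kappa\mathcal E'$. Let $\tilde y\sim\mu_\sigma$ be the image of $y_n$ under the optimal transport map, and set
$$\delta=y_n-\tilde y,\qquad\ell=E\langle\delta,G(y_n,\sigma)-G(\tilde y,\sigma)\rangle\ge w_n/\kappa.$$
Given $y_n$, couple $v_n$ optimally with $\tilde v^-\sim\nu_{-h}^{\tilde y,\sigma}$, and $v_{n+1}$ with $\tilde v^+\sim\nu_h^{\tilde y,\sigma}$. By Talagrand's inequality and Lemma 8(iii), both mean squared distances are at most $C\mathcal K_n+Ch^2\ell+\tau(d+\mathcal E')$.

Now $y_{n-1}=y_n-2hv_n$ and $y_{n+1}=y_n+2hv_{n+1}$, while $\tilde y\pm2h\tilde v^\pm\sim\mu_\sigma$. Using these couplings,
$$w_{n+1}-2w_n+w_{n-1}\le2hE\langle\delta,v_{n+1}-v_n+2hG(\tilde y,\sigma)\rangle+Ch^2\mathcal K_n+Ch^4\ell+\tau(d+\mathcal E').$$
By (5), the expectation on the right is at most $-0.1h\ell+2h\mathcal K_n+2\beta\sqrt{w_n\mathcal K_n}$, up to $\tau(d+\mathcal E')$. The square root comes from step 2. Young's inequality yields
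$$w_{n+1}-2w_n+w_{n-1}\le-\beta^2w_n/10+Ch^2\mathcal K_n+\tau(d+\mathcal E').$$
Multiply by $n(n_*-n)$ and sum. Summation by parts bounds the left side below by $-2\sum_nw_n\ge-4n_*\kappa\mathcal E'$. The weighted average of $w_n$ is thus at most
$$C\kappa\mathcal E'\big((\beta n_*)^{-2}+(\beta n_*)^{-1}\big)+\tau d.$$
Convexity of $W_2^2$ finishes the proof. ∎

### 2.5 $L^2$-Wasserstein Complexity

In the original units, put $D=\kappa+d/(K\varepsilon^2)$.

**Theorem 5 (Complexity).** *For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$, with the following property. Under A.1–A.3, for all $d$ and $\varepsilon>0$, an algorithm that accesses $U$ only through $\nabla U$ outputs $x$ with $W_2(x,\mu)\le\varepsilon$. Its expected number of gradient evaluations is at most $C_\alpha\sqrt\kappa\,D^\alpha$.*

*Proof.* Take $\sigma=\min(\sigma_0,D^{-\alpha/5})$, with $\sigma_0=\sigma_0(\alpha)$ small. We show that, from any starting point $x_0$, $\Lambda\sigma^{-4}\sqrt\kappa$ expected oracle calls give
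$$W_2^2(x,\mu)\le\tau\,(d+|\nabla U(x_0)|^2).\tag{7}$$
Together with A.1 and Lemma 17, this proves the theorem.

Start from $x_0+Z$. By the log-Sobolev inequality, $\mathcal E(x_0+Z)\le C\kappa(d+|\nabla U(x_0)|^2)$. We need two facts for $\sigma^2\le r^2\le\kappa$. The first is
$$\mathrm{KL}(x+rZ\,|\,\mu_r)\le(1-r^2/4\kappa)\,\mathcal E(x).\tag{8}$$
For this, apply (6) to the first half of the variance. On the second half, use de Bruijn's identity and the log-Sobolev constant $(\kappa+t)^{-1}$ of $\mu_{\sqrt t}$.

For the second, suppose that given $y$ we draw $x'$ from $\mu_{y,r}$ with squared $W_2$ error $\tau(d+|\nabla U(y)|^2)$. Data processing gives
$$\mathcal E(x')\le(1+\tau)\,\mathrm{KL}(y\,|\,\mu_r)+\tau d.\tag{9}$$

If $\kappa\le1/\sigma$, alternate (8) and (9) with $r=\sigma$, for $O(\sigma^{-3}\log\sigma^{-1})$ rounds. The draws from $\mu_{y,\sigma}$ are supplied by Lemma 13(c), applied to a single node. This proves (7) in that range.

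If $\kappa>1/\sigma$, put $r^2=\sigma\kappa$. Perform a run and add $\sqrt{r^2-\sigma^2}\,Z$ to its output. Convolution with $\mathcal N(0,tI)$ turns a distance $W_2$ into an entropy of at most $W_2^2/2t$. By Theorem 4, the result $y$ has $\mathrm{KL}(y\,|\,\mu_r)\le C\sigma\mathcal E(x)+\tau d$.

The measure $\mu_{y,r}$ has condition number at most $2\sigma\kappa$. Sample it recursively, starting at $y$, and apply (9). Each such round multiplies $\mathcal E$ by $C\sigma$ and adds $\tau d$, so a bounded number of rounds gives (7). The recursion has bounded depth because $\kappa\le\sigma^{-5/\alpha}$. ∎

**Theorem 6 (Beyond convexity).** *Assume A.1 and A.2. Suppose that $U+L_-|x|^2/2$ is convex and that $\mu$ satisfies a log-Sobolev inequality with constant $K$, where $K\le L_-\le L$. Then the conclusion of Theorem 5 holds with $C_\alpha(\sqrt{LL_-}/K)D^\alpha$ expected gradient evaluations.*

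*Proof.* The initial bound on $\mathcal E$, the inequalities (8) and (9), and Talagrand's inequality use only A.2 and the log-Sobolev inequality. With $L=1$, alternate (8) and (9) at $r^2=1/(2L_-)$, for $O(\kappa L_-\log\sigma^{-1})$ rounds. Each $\mu_{y,r}$ is strongly log-concave with condition number at most $3/L_-$, so (7) applies to it. Conclude with Lemma 17. ∎

**Remark 7 (Optimality).** Adding $tZ$ to the output gives total variation error at most $\varepsilon/t+t\sqrt{Ld}$. So $\varepsilon=c(Ld)^{-1/2}$ yields any prescribed constant error if $c$ is small. Taking $d\asymp\kappa$, the lower bound of [7] shows that the exponent $1/2$ in (2) cannot be lowered. By [21], the factor $D^\alpha$ cannot be replaced by a power of $\log D$.

## 3 Proofs

### 3.1 A priori bounds

Write $T_j=\nabla^jU_r$ and $H=T_2$. For a tensor, let $\|\cdot\|_*$ be the largest operator norm over all divisions of its indices into two nonempty groups. A contraction of two tensors along one index acts, for each division, as a composition of the two in one of the two possible orders. Hence $\|\cdot\|_*$ is submultiplicative under such contractions.

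**Lemma 8.** *Let $r\le1/2$.*

1. *$\frac12\int\nabla^2U\,d\mu_{a,r}\preceq H(a,r)\preceq\int\nabla^2U\,d\mu_{a,r}$.*
2. *$\|T_j\|_*\le C_jr^{2-j}$ for $j\ge2$.*
3. *$W_2^2(\nu_c^{a,r},\nu_c^{\tilde a,r})\le2c^2\langle a-\tilde a,G(a,r)-G(\tilde a,r)\rangle$.*

*Proof.* (i) Under $\mu_{a,r}$ we have $H=E\nabla^2U-\operatorname{Cov}(\nabla U)$. The Poincaré inequality bounds the covariance by $r^2E\nabla^2U$.

(ii) With $t=r^2$, differentiating $\partial_tU_r=\frac12\Delta U_r-\frac12|G|^2$ gives
$$\partial_tT_j=\tfrac12\Delta T_j-G\cdot\nabla T_j-Q_j.\tag{10}$$
Here $Q_j$ is a sum of one-index contractions of $T_{i+1}$ and $T_{j-i+1}$, for $1\le i<j$. If (ii) holds up to order $j$, then $\|Q_j\|_*\le Cr^{2-j}$.

The evolution operator of (10) from $t'$ to $t$ is integration against $P_{a,\sqrt t}^{\sqrt{t'}}$, whose covariance is at most $(t-t')I$. Its gradient in $a$ is $\phi\mapsto\operatorname{Cov}(\phi,p)/(t-t')$. For a vector-valued $\phi$, this has Hilbert–Schmidt norm at most $(t-t')^{-1/2}\sup|\phi|$.

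Apply this to Duhamel's formula on $[t/2,t]$, after contracting one group of indices with a fixed unit tensor. We obtain the bound $Cr^{1-j}$ for $T_{j+1}$, whenever the new index shares its group with another index. By symmetry this covers every division.

(iii) Take $c>0$. Let $J$ be the derivative of the flow (3), started at $c=0$, with respect to $a$ in a direction $x$. Then $\partial_cJ=-H(x+cJ)$ with $H\succeq0$, so $|J|\le\int_0^c|Hx|$. By (i) and (4), $E|J|^2\le2c^2x^TH(a,r)x$. Integrate along the segment from $\tilde a$ to $a$. ∎

For a fixed $\delta$, define
$$\mathcal L_r(a,\tilde a)=\langle\delta,G(a,r)-G(\tilde a,r)\rangle+|a-\tilde a-\delta|^2.$$
Co-coercivity of $G$ implies
$$2\mathcal L_r(a,\tilde a)\ge\langle a-\tilde a,G(a,r)-G(\tilde a,r)\rangle+|a-\tilde a-\delta|^2\ge0.\tag{11}$$

**Lemma 9 (Comparison).** *Let $p$ be random, and put $X=\langle\delta,EG(p,r')-G(a,r)\rangle$. For every $\tilde a$, one can couple $p$ with some $\tilde p$ so that*
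$$0\le E\mathcal L_{r'}(p,\tilde p)\le X+(1+Cr^2)\mathcal L_r(a,\tilde a)+|a-\tilde a-\delta|^2+4W_2^2(p,P_{a,r}^{r'}).$$

*Proof.* Take $\tilde p\sim P_{\tilde a,r}^{r'}$, so that $EG(\tilde p,r')=G(\tilde a,r)$. By Lemma 8(iii) and (11), we can arrange
$$E|(p-a)-(\tilde p-\tilde a)|^2\le2W_2^2(p,P^{r'}_{a,r})+Cr^4\mathcal L_r(a,\tilde a).$$
Insert this in the definition of $\mathcal L_{r'}$. ∎

### 3.2 Accuracy of interpolation at equilibrium

In Sections 3.2 and 3.3, $\varrho$ may be any fixed power $\sigma^\iota$ with $0<\iota\le1/1000$. Start (3) from $\gamma$ at $\mathbf c=0$. We consider the force $G$ along four kinds of path, on all of which $r_{\mathbf c}\ge\varrho r/2$.

- A *ray* $0\to c$, with $|c|\le\varrho r$. The force at its end is $B(c)$.
- A *leg* $0\to z$, which may be long.
- A *lifted ray* $0\to(c,0)\to(c,z)$, with $z$ fixed and $|c|\le2\varrho^3r$. The force at its end is $B^\uparrow(c)$.
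- A *loop*, made of $M\ge1/\varrho$ laps around $0\to(0,z)\to(c_1,z)\to(c_1,0)\to0$, with $|c_1|\le\varrho^3r$ and $M|c_1|r\le\varrho^3$.

**Lemma 10.** *The functions $B$ and $B^\uparrow$, and the force along a leg or a loop, admit linear interpolation rules with $\Lambda$ nodes and bounded Lebesgue constant. These rules reproduce constants and have $L^2$ error at most $\tau\sqrt d$, uniformly in the parameter and in $a$. For $B$ and $B^\uparrow$ on $[-l,l]$, one may use a fixed number of equispaced nodes in $[0,l]$ or in $[l/2,l]$.*

*Proof.* Let $\nabla_i=\nabla_{\omega_i}$. Its adjoint in $L^2(\nu_{\mathbf c})$ is $\nabla_i^*F=(\omega_i+c_iG)\cdot F-\operatorname{div}_iF$. Differentiation along the flow is $D_i=\partial_{c_i}-G\cdot\nabla_i$. Direct computation from (10), with $Q_1=0$, gives
$$D_iT_j=\nabla_i^*T_{j+1}+2c_iQ_j,\qquad[D_i,\nabla_j]=c_jH\nabla_i,\qquad[D_i,\nabla_j^*]=c_j\nabla_i^*H,$$
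$$[D_1,D_2]=\nabla_2^*H\nabla_1-\nabla_1^*H\nabla_2.$$
Let $V_{z,z'}$ be pullback by the vertical flow from height $z$ to height $z'$. Since $D_2V_{z,z'}F=0$,
$$[D_1,V_{z,z'}]=\int_z^{z'}V_{z,t}[D_1,D_2]V_{t,z'}\,dt.\tag{12}$$

Let $\varsigma$ bound $r/r_{\mathbf c}$ on the part of the path in question. For tensor-valued $F$, set $\|F\|_k=\sum_{j\le k}\varsigma^{-j}\|\nabla^jF\|_{L^2(\nu_{\mathbf c})}$, with Hilbert–Schmidt norms. Say that an operator has *size* $A$ if, for some $l$ and all $k$, it maps $\|\cdot\|_{k+l}$ to $\|\cdot\|_k$ with norm at most $C_kA$. We use four kinds of operator.

- $\nabla_i$ has size $\varsigma$.
- $\nabla_i^*$ has size $\varsigma$. This follows from $\|\nabla_i^*F\|_{L^2}^2\le\|\nabla F\|_{L^2}^2+2\|F\|_{L^2}^2$ and $[\nabla_j,\nabla_i^*]=\delta_{ij}I+c_ic_jH$.
- Multiplication by $T_j$, with at least one contracted and one free index, has size $(r/\varsigma)^{2-j}$, by Lemma 8(ii).
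- Pullback along a path of length $O(r)$ has size $1$. Indeed, by the chain rule and Lemma 8(ii), the $j$-th derivative of the flow has norm at most $C_j\varsigma^{j-1}$ as a map from $j$-tensors to vectors.

Multiplication by $\nabla_i^*T$ equals $F\mapsto\nabla_i^*(TF)+T\cdot\nabla_iF$. The identities above therefore show that commuting $D_i$ with an operator of the first three kinds gives a bounded sum of products of such operators. The size is multiplied by at most $C\varsigma^2/r$. By (12), the same holds for $[D_1,V]$, with an integral of products of total size $r\varsigma^2$.

We have $\|G-G(a,r)\|_k\le C_kr\sqrt d$ by the Poincaré inequality, and $D_iG=\nabla_i^*H$ with $\|H\|_k\le C_k\sqrt d$. By induction, the $m$-th derivative of the force along any side of a path, and that of $B^\uparrow$, has $L^2$ norm at most
$$C_m(\varsigma^2/r)^m\,r\sqrt d.$$
On rays, lifted rays and horizontal sides, the interpolation error with $m$ nodes is thus $C_m\varrho^m\sqrt d$.

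Divide a leg or a vertical side into $O(n\log\varrho^{-1})$ intervals, each of length at most $r_{\mathbf c}^2/(nr)$. Using the local value of $\varsigma$, the error is $C_mn^{-m}\sqrt d$. Take $n=\sigma^{-2N/m}$ and let $m$ increase slowly enough as $\sigma\to0$. The number of nodes is then $\sigma^{-o(1)}$. A least-squares fit at $O(m^2)$ Chebyshev nodes, summed by the de la Vallée Poussin rule, keeps the Lebesgue constant bounded.

It remains to interpolate in the lap number. Let $\mathcal U$ be pullback by one lap. It is the identity when $c_1=0$, and by (12) its derivative in $c_1$ has size $r\varsigma^2$. So $M(\mathcal U-I)$ has size $O(\varrho)$. The centered force at a fixed position in lap $k$ is $\mathcal U^kF$, with $\|F\|_j\le C_jr\sqrt d$. Since $\mathcal U$ is an isometry of $L^2(\gamma)$, Newton's formula approximates $\mathcal U^kF$ by a polynomial of degree less than $m$ in $k\le M$, with error
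$$M^m\|(\mathcal U-I)^mF\|_{L^2}\le C_m\varrho^m\sqrt d.$$
Use the product rule on each side of the rectangle. ∎

### 3.3 The randomized integrator

A *network* with base $(a,r)$ and *seeds* $\omega$ consists of $\Lambda$ nodes $(p_i,r_i)$ satisfying
$$p_i=a+\mathbf c_i\cdot\omega-\sum_jA_{ij}G_j,\qquad G_j=G(p_j,r_j).$$
We require $|\mathbf c_i|\le r$, $\varrho r/2\le r_i\le r$, and $\|A\|:=\max_i\sum_j|A_{ij}|\le\sigma^{1/3}$. The system is a contraction, and each $p_i$ is $2r$-Lipschitz in $\omega$.

The network is *consistent* if, when $\omega$ has its equilibrium law, $W_2(p_i,P_{a,r}^{r_i})\le\tau\sqrt d$ for all $i$. A *residual* is a combination $R=\sum\chi_iG_i$ whose $L^2$ norm at equilibrium is at most $\tau\sqrt d$. Below, $S$ denotes $d+|\nabla U(a)|^2$ plus the entropy of the input.

By the chain rule and Lemma 8(ii), $\nabla^kG_i$ has norm at most $C_k\varrho^{1-k}$ as a map from $k$-tensors to vectors, and $\nabla G_i$ is $C\varrho^{-1}$-Lipschitz in Hilbert–Schmidt norm. For a Gaussian argument, the Hermite expansion gives
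$$E\|\nabla R\|_{HS}^2\le C_k\big(\varrho^{-4}E|R|^2+\varrho^{4k-4}E\|\nabla^kR\|_{HS}^2\big).$$
Suppose that, up to a squared $W_2$ error $\tau S$, the seed $\omega$ contains an independent summand $Z/2$. Taking $k$ large, we get
$$E\|\nabla R\|_{HS}^2\le C\varrho^{-4}E|R|^2+\tau S.\tag{13}$$

Let $\mathbf c(t)$, $0\le t\le1$, parametrize part of a ray, a leg, or a loop, with $\Lambda r\sup|\dot{\mathbf c}|\le\sigma^{1/3}$. Let $F(t)$ interpolate forces $G_j$ at the nodes $t_j$ of Lemma 10. These nodes may lie on a continuation of the path. *Collocation* determines the $G_j$ by
$$p_j=a+\mathbf c(t_j)\cdot\Big(\omega-\int_0^{t_j}F\,d\mathbf c\Big).$$
Let $\mathcal T$ consist of the points of a unit-rate Poisson process on $[0,1]$, keeping at most the first $J_0=\lceil\log^2\sigma\rceil$. Define
$$X_t=\omega-\int_0^tF\,d\mathbf c-\sum_{t'\in\mathcal T,\ t'\le t}\dot{\mathbf c}(t')R_{t'},\qquad R_t=G(a+\mathbf c(t)\cdot X_{t-},r_{\mathbf c(t)})-F(t).$$
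Each jump adds one node to the network.

**Lemma 11 (Entropy production).** *For each $\mathcal T$, the network is consistent and the $R_t$, $t\in\mathcal T$, are residuals. At equilibrium, $X_t$ is within $\tau\sqrt d$ of the exact flow in $L^2$. If $\omega$ has any law and is independent of $\mathcal T$, then*
$$E_{\mathcal T}\mathrm{KL}(X_1|\nu_{\mathbf c(1)})\le\mathrm{KL}(\omega|\nu_{\mathbf c(0)})+CE\sum_{t\in\mathcal T}|\dot{\mathbf c}(t)|^2\big(|R_t|^2+\|\nabla R_t\|_{HS}^2\big)+\tau S.$$
*The same holds jointly with further variables that are left unchanged.*

*Proof.* By Lemma 10, the exact forces solve the collocation equations up to $\tau\sqrt d$. These equations are a contraction, and each jump multiplies the error by at most $1+\sigma^{1/3}$. This gives the statements at equilibrium.

The map $\omega\mapsto X_t$ is a diffeomorphism whose Jacobian is close to $I$. Put $\Psi_t=-\log\nu_{\mathbf c(t)}$ and $\mathcal F_t=\Psi_t(X_t)-\log\det\nabla X_t$. The change in entropy, with or without further variables, is $E[\mathcal F_1-\mathcal F_0]$.

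Between jumps, the velocity of $X$ is that of (3) plus $f=\dot{\mathbf c}R_t$. The continuity equation gives
$$\dot{\mathcal F}=\nabla\Psi_t\cdot f-\operatorname{tr}\big(\nabla f\,(\nabla X)^{-1}\big).$$
A jump replaces $X$ by $X-f$. Since $\nabla^2\Psi_t\preceq2I$ and $\|\nabla f\|_{op}$ is small, it changes $\mathcal F$ by at most $-\dot{\mathcal F}+|f|^2+C\|\nabla f\|_{HS}^2$. Jumps occur at unit rate, so the first-order terms cancel in expectation. The truncation at $J_0$ jumps contributes $\tau S$. ∎

The next lemma trades a force for forces of smaller radius or smaller weight, together with a change of one Gaussian seed.

**Lemma 12 (Splitting a force).** *Let $r\le\sigma$ and $0<|b|r\le\sigma^{1/2}$. For each $\mathcal T$ there is a consistent network with seeds $(\tilde w,w,\zeta,\zeta')$, equilibrium law $\gamma$, and $\|A\|\le\varrho^{-8}\max(r^2,|b|r)$, such that*
$$bG(a,r)=\tfrac12(w'-w)+\sum_i\beta_iG_i+e.\tag{14}$$
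*Here $w'$ is the first component of $X_1$ for a loop acting on $(w,\zeta)$. The term $e$ is a residual, and $|E_{\zeta'}e|\le\tau\sqrt d$ for all values of the other seeds. The weights sum to $b$. For each $i$, either $r_i\le\varrho r$ and $|\beta_i|\le\Lambda|b|$, or $|\beta_i|\le\Lambda\varrho|b|$.*

*Proof.* Set
$$\bar r=\min(|b|,r),\quad c_0=\varrho^4\bar r,\quad M=\lceil2|b|/(\varrho^7\bar r)\rceil,\quad c_1=2b/M,\quad z=r\sqrt{1-\varrho^2}.$$
Collocate a ray of length $\varrho^3\bar r$ with seed $\tilde w$, and let $(a_1,r_1)$ be its point at $c_0$. From the base $(a_1,r_1)$, integrate the loop with seeds $(w,\zeta)$, spending equal time on each side. Then $|\dot{\mathbf c}|\le4Mr$, which gives the bound on $\|A\|$.

Only the horizontal sides change $w$. Thus $w'-w=-2\sum_{\rm top}\pi_iG_i+2\sum_{\rm bottom}\pi_iG_i$, where each group of weights sums to $b$ and $\sum|\pi_i|\le\Lambda|b|$. Equivalently,
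$$bG(a,r)=\tfrac12(w'-w)+\sum_{\rm top}\pi_iG_i+\sum_{\rm bottom}\pi_i\big(G(a_1,r_1)-G_i\big)+b\big(G(a,r)-G(a_1,r_1)\big).$$
The top nodes have radius at most $\varrho r$.

At equilibrium, each difference in parentheses approximates $B(0)-B(c)$ on a ray of length $l$ with $|c|\le\varrho l$. For the last difference, this is the ray already constructed. For a bottom node, collocate the ray of length $\varrho^6\bar r$ from $(a_1,r_1)$ whose seed is the computed value of $w$ at the end of that lap.

With equispaced nodes $c^{(j)}\in[0,l]$ and Lagrange polynomials $L_j$, define the linear functional $\mathsf R$ by
$$B(0)-B(c)=\sum_j\big(L_j(0)-L_j(c)\big)B(c^{(j)})+\mathsf R[B].$$
We apply this identity to the computed forces. The coefficients in the sum are $O(\varrho)$.

From each node occurring in $\mathsf R$, collocate a separate leg of height $z$ with seed $\zeta'$. Its end node has radius at most $\varrho r$ and gives the computed force $B^\uparrow$. Replace $\mathsf R[B]$ by $\mathsf R[B^\uparrow]$, and let $e$ collect the weighted differences $\mathsf R[B]-\mathsf R[B^\uparrow]$.

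Both terms are negligible at equilibrium, by Lemma 10. Collocation of a leg is accurate for every base, so (4) gives the bound on $E_{\zeta'}e$. Consistency follows because the kernels $P$ compose. ∎

Call the nodes arising from the last difference *outer*, and all other nodes *inner*. A node used in both roles is duplicated. The coefficients of $(\tilde w,w)$ in the nodes are
$$\text{outer: }(c,0),\ \ c\in\{0\}\cup[c_0,\varrho^3\bar r];\qquad\text{inner: }(c_0,c'),\ \ |c'|\le\varrho^6\bar r.\tag{15}$$
For each fixed $\tilde w$, the inner nodes are consistent for the base $(a_1,r_1)$.

### 3.4 Implementation by gradient evaluations

The forces $G$ cannot be evaluated exactly, so nodes will be known only through noisy observations. A *reading* of $p$ at scale $r$ is $p+\vartheta rZ$, with $\vartheta=1/\Lambda$. One reading can be turned into $n$ independent readings with noise level $\sqrt n\,\vartheta r$, by adding Gaussians of covariance $\vartheta^2r^2(nI-\mathbf 1\mathbf 1^T)$.

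In Lemma 12 we generate $\zeta$ and $\zeta'$ implicitly, by storing the *anchors* $a+r\zeta$ and $a+r\zeta'$. These are obtained from readings of $a$. Each node involves at most one of the two seeds, say with coefficient $z_i$. Then
$$a+z_i\zeta=(1-z_i/r)\,a+(z_i/r)(a+r\zeta),\qquad(1-z_i/r)\,r\le2r_i.$$
So, given the anchors and $(\tilde w,w)$, a reading of $a$ at scale $r$ yields readings of all the *free parts* $a+\mathbf c_i\cdot\omega$ at scales $r_i$.

A *circuit* evaluates $\nabla U$ at successive *queries*
$$x_j=(\text{linear combination of inputs and fresh Gaussians})-\sum_{k<j}\mathsf A_{jk}\nabla U(x_k),$$
and returns vectors of the same form. All coefficients are scalars.

**Lemma 13 (Circuits).** *Consider a network with $r\le\sigma$ and $\|A\|\le\sigma$. Fix $\omega$, and put $S=d+|\nabla U(a)|^2+|\omega|^2$. There is a circuit with $\Lambda$ queries, whose inputs are sufficiently precise independent readings of the free parts, with the following properties.*

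- *(a) Up to a $W_2$ error $\tau\sqrt S$, it returns independent readings of the $p_i$ at scales $r_i$, with any prescribed $\vartheta=1/\Lambda$. With the same accuracy it returns the vectors $G_i+\sigma^{-3/4}r_iZ_i$. Outputs and queries are $\Lambda$-Lipschitz in the inputs.*
- *(b) Each query has an owner node $i(j)$ and a level $l(j)\ge0$. Its linear part is the input of its owner plus fresh noise. Moreover $|\mathsf A_{jk}|\le\sigma^{1/4}$, and $\mathsf A_{jk}=0$ unless $l(k)\le l(j)+1$.*
- *(c) Every node owns a query of level $0$, and $\varrho^{l(j)}W_2(x_j,\mu_{p_{i(j)},r_{i(j)}})\le\tau\sqrt S$.*

*Proof.* Fix a large integer $\bar k$. Choose a power $\varrho_0\ge\varrho$ of $\sigma$ such that $\theta_k:=\sigma^{1/2}\varrho_0^{10k}\ge\sigma^{3/4}$ for $k\le\bar k$. We define two routines by mutual recursion.

The routine $\mathrm{Pos}_k$ aims at readings of the nodes. $\mathrm{Pos}_0$ returns its input. For $k\ge1$, it proceeds as follows.

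1. Split the input into two independent copies, and run $\mathrm{Pos}_{k-1}$ on the first.
2. Apply $\mathrm{Mean}_{k-1}$ to each result, with $b=\theta_{k-1}/r_j$, and divide by $b$. This estimates $G_j$.
3. Subtract $\sum_jA_{ij}G_j$ from the second copy, using split copies of these estimates. Add noise up to the prescribed level.

Step 3 is possible whenever $\sum_j|A_{ij}|r_j/(\theta_{k-1}r_i)$ is at most a positive power of $\sigma$. This holds for the given network.

The routine $\mathrm{Mean}_k$ takes a reading $\bar a$ of $a$ and a weight with $|b|r\le\theta_k$. It aims at $bG(a,r)+Z$.

- If $r\le\tau_0$, it returns $b\nabla U(\bar a+\tau_0Z')+Z$.
- If $|b|$ has fallen below $\tau_0$ times its value at the root of this recursion, it returns $Z$.
- Otherwise it forms the network of Lemma 12, with $\varrho_0$ in place of $\varrho$ and with no jumps, and runs $\mathrm{Pos}_k$. For this network, the ratio required in step 3 is $O(\varrho_0)$. With $n$ nodes and $s^2=3/(4n)$, it applies $\mathrm{Mean}_k$ to node $i$ with weight $\beta_i/s$. Calling the results $O_i$, it returns $-w/2+s\sum_iO_i$.

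If the $O_i$ were exact, (14) would make the output equal to $bG(a,r)-w'/2-e+\frac{\sqrt3}2Z$. Here $e$ is negligible and $w'$ is negligibly far from $\gamma$, as required. Each recursive call reduces the radius or the weight by a power of $\sigma$. So the depth is bounded, and the total size and the Lipschitz constants are $\Lambda$. Only a bounded number of successive splittings occurs, so input precision $1/\Lambda$ suffices.

Let $e_k\sqrt S$ bound the error of $\mathrm{Pos}_k$, and let $|b|e_k'\sqrt S$ bound the error of a root call of $\mathrm{Mean}_k$. Replacing subroutine outputs by exact ones, one stage at a time, gives
$$e_0\le1,\qquad e_k'\le\Lambda(e_k+\tau),\qquad e_k\le\Lambda\sigma^{1/3}(e_{k-1}+e'_{k-1}).$$
Hence $e_k\le\sigma^{k/4}+\tau$. The circuit is $\mathrm{Pos}_{\bar k}$, followed by $\mathrm{Mean}_{\bar k}$ at each node. This proves (a).

Give level $\bar k-k$ to a query made in a terminal call of $\mathrm{Mean}_k$. Its owner is the node of the given network in whose $\mathrm{Mean}$ call it lies. When $\nabla U\equiv0$, every reading inside that call is its input plus noise. The output of $\mathrm{Mean}_k$ involves only its own terminal gradients. A query of $\mathrm{Mean}_k$ involves only outputs of $\mathrm{Mean}_{k'}$ with $k'\ge k-1$, and their gradients enter with coefficients at most $\Lambda\sigma^{1/3}$. This proves (b).

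For (c), we claim that in any call of $\mathrm{Mean}$ with exact input and base $(a,r)$, each query of level $l$ is within $\Lambda(e_{\bar k-l}+\tau)\sqrt S$ of $\mu_{a,r}$. This is clear for a terminal call. Any other query lies in a subcall at a node of a consistent network. The input of that subcall has error at most $e_{\bar k-l}\sqrt S$, so the claim follows from (4) and induction. Finally, the top weights sum to $b$, so some chain of top nodes reaches a level $0$ query. Taking $\bar k$ large gives (c). ∎

By reserving part of the Gaussian noise in an output, we can make its *entropy* relative to the intended Gaussian law at most $\tau S$. We call a point *readable* if independent readings with this accuracy can be produced on demand, at cost $\Lambda$ each. If $a$ is readable, then so are the nodes in Lemma 12 when $\|A\|\le\sigma$. The implicit seeds then satisfy $\mathrm{KL}(\zeta,\zeta')\le\tau S$.

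### 3.5 Hessian damping

We first implement a prescribed mean friction without taking a matrix square root of it.

**Lemma 14.** *Let $\Gamma$ be a matrix with $|\Gamma x|^2\le x^T\Gamma x/100$ for all $x$. There is a random linear map $(q,Z)\mapsto q'$, using $\Lambda$ products with $\Gamma$ and $\Gamma^T$ in expectation, with the following property. For any random pair $(q,q^\flat)$ with $m=Eq$,*
$$|E(q'-q)+\Gamma m|\le\tau|m|,\qquad\mathrm{KL}(q',q^\flat)\le(1+\tau)\mathrm{KL}(q,q^\flat)-\tfrac14m^T\Gamma m+\tau d.$$

*Proof.* Write $\Gamma=\Sigma+\Omega$, with $\Sigma$ symmetric and $\Omega$ skew. Then $0\preceq\Sigma\preceq I/100$ and $\Omega^T\Omega\preceq\Sigma/25$. So $\Sigma'=2\Sigma-I+\sqrt{I+4\Omega^2}$ lies between $\Sigma$ and $2\Sigma$.

Let $t$ have density $(1-\cos t)/(\pi t^2)$, so that $E\cos(t\lambda)=(1-|\lambda|)_+$. With probability $1/2$ each, set
$$q'=(\sqrt{I+4\Omega^2}-2\Omega)q\qquad\text{or}\qquad q'=\cos(t\Sigma')q+\sin(t\Sigma')Z.$$
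Both maps preserve $\gamma$, and the average coefficient of $q$ is $I-\Gamma$.

Entropy relative to $\gamma$ is half the squared mean plus the entropy of the centered law. Neither map increases the second part. The first part decreases on average by $\frac14m^TE\sin^2(t\Sigma')m=\frac14m^T\Sigma'm$.

To implement the maps, do nothing if $|t|>1/\tau$. Otherwise use truncated power series, dividing the rotation into $\lceil|t|\rceil$ steps. The expected cost is polylogarithmic in $1/\tau$. The computed map is a $\gamma$-preserving map within $\tau$ of the intended one, followed by a matrix within $\tau$ of $I$. This accounts for the error terms. ∎

For $\mathbf k\in\mathbb R^m$ with $|\mathbf k|<1$, a *$\mathbf k$-copy* of a vector $u$ is $\omega\sim\mathcal N(\mathbf k\otimes u,(I-\mathbf k\mathbf k^T)\otimes I)$. Put $s=\sqrt{1-|\mathbf k|^2}$ and $q=(u-\mathbf k\cdot\omega)/s$. Then $\mathrm{KL}(\omega,q)=\mathrm{KL}(u)$, and Gaussian integration by parts gives
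$$\partial_{k_j}E_{\mathbf k}F(\omega)=s^{-1}E_{\mathbf k}[\nabla_jF(\omega)\,q].\tag{16}$$

Consider a circuit of Lemma 13 whose $i$-th input is $\mathbf c_i\cdot\omega$ plus an auxiliary vector independent of $(u,\omega)$. Give the queries owned by node $i$ weights $\theta_j\propto\varrho^{l(j)}$ that sum to one, and put $\tilde G_i=\sum_j\theta_j\nabla U(x_j)$. By Lemma 13(c), on valid readings $\tilde G_i$ has mean $G_i$, up to $\tau\sqrt S$.

Fix a segment $\mathbf k(t)$ from $\mathbf k_0$ to $\mathbf k_1$, with $I_0=\int_0^1s^{-2}dt\le\Lambda$. Define the *slopes* $\ell_i=\mathbf c_i\cdot(\mathbf k_1-\mathbf k_0)$. Fix weights $\lambda_i>0$ with $\lambda_{\max}\le\varrho^{-10}\lambda_{\min}$ and $\sum\lambda_i\ell_i^2\le\sigma$.

**Lemma 15 (Damping along a segment).** *There is an update $u\mapsto u+\Delta u$ of expected cost $\Lambda$ such that, for every law of $(u,u^\flat)$ and some $\mathcal D\ge0$,*
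$$\Big|E\Delta u+\sum_i\lambda_i\ell_i\big(E_{\mathbf k_1}\tilde G_i-E_{\mathbf k_0}\tilde G_i\big)\Big|\le\tau\sqrt S,\tag{17}$$
$$\mathrm{KL}(u+\Delta u,u^\flat)\le\mathrm{KL}(u,u^\flat)-\mathcal D+\tau S.\tag{18}$$
*Let $\tilde R$ be the conditional mean of $\sum\chi_i\tilde G_i$, given $\omega$ and any part of the auxiliary randomness. Then*
$$E_{\mathbf k_1}|\tilde R|^2\le2E_{\mathbf k_0}|\tilde R|^2+16\,|\chi|_1^2\,\mathcal D/\lambda_{\min}.\tag{19}$$

*Proof.* Let the $d\times d$ matrix $\dot x_j$ be the derivative of $x_j$ in $\omega$, in the direction $\mathbf k_1-\mathbf k_0$. Put $J_j=\nabla^2U(x_j)\dot x_j$ and $\hat\lambda_j=\lambda_{i(j)}\theta_j$. Define
$$\Gamma=\sum_j\hat\lambda_j\,\ell_{i(j)}J_j.$$
By Lemma 13(b), $\ell_{i(j)}I=\dot x_j+\sum_k\mathsf A_{jk}J_k$. Since $0\preceq\nabla^2U\preceq I$,
$$x^T\Gamma x\ge\sum_j\hat\lambda_j|J_jx|^2-\sum_{j,k}\hat\lambda_j|\mathsf A_{jk}||J_jx||J_kx|\ge\tfrac12\sum_j\hat\lambda_j|J_jx|^2.\tag{20}$$
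The last step uses $\hat\lambda_j\le\Lambda\varrho^{-11}\hat\lambda_k$ whenever $\mathsf A_{jk}\ne0$. By Cauchy–Schwarz, $|\Gamma x|^2\le2\sigma x^T\Gamma x$. A product with $\Gamma$ or $\Gamma^T$ costs $\Lambda$ Hessian-vector products.

The update draws $t$ with density $s^{-2}/I_0$, draws a $\mathbf k(t)$-copy, and runs the circuit. It applies Lemma 14 to $q$ with the matrix $I_0\Gamma$, and sets $\Delta u=s(q'-q)$. Its mean is $-\int s^{-1}E[\Gamma q]\,dt$, up to $\tau\sqrt S$. By (16), this is (17).

Let $m=E[q\,|\,\omega]$. The chain rule for entropy and Lemma 14 give (18), with
$$\mathcal D=\tfrac14\int_0^1s^{-2}E[m^T\Gamma m]\,dt.$$
Finally, apply (16) to $|\tilde R|^2$, as in the Gaussian rotation argument of [18]. Conditioning replaces $q$ by $m$, and (20) gives
$$\frac d{dt}\big(E|\tilde R|^2\big)^{1/2}\le\frac{|\chi|_1}s\Big(\frac{2E[m^T\Gamma m]}{\lambda_{\min}}\Big)^{1/2}.$$
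Integrating proves (19). ∎

### 3.6 Kicks by a smoothed force

**Lemma 16.** *Let $a$ be readable at scale $r\le\sigma$, and let $|b|\le\Lambda\sigma$. There is an update $\mathrm{Kick}(a,r,b):u\mapsto u+\Delta u$, of expected cost $\Lambda$, such that for every law of $u$ and all $\delta,\tilde a$,*
$$\mathrm{KL}\big(u+\Delta u+bG(a,r)\big)\le\mathrm{KL}(u)+\tau S,\tag{21}$$
$$\langle\delta,E\Delta u+bG(a,r)\rangle\le\Lambda\varrho|b|\,\mathcal M+\tau(S+|\delta|^2),\qquad\mathcal M=\mathcal L_r(a,\tilde a)+\mathrm{KL}(u).\tag{22}$$

*Proof.* If $|b|\le\tau_0$, set $\Delta u=0$. Otherwise, if $r\le\tau_0$, set $\Delta u=-b\nabla U(\bar a+\tau_0Z)$ for a reading $\bar a$. In both cases $\Delta u+bG$ is independent of $u$ and has second moment at most $\tau S$. Both claims follow, because adding independent noise does not decrease differential entropy. In the remaining case we use induction over a recursion of bounded depth.

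**Construction.** Let $J=\lceil1/\varrho\rceil$ and $k_j=j/(4J)$. The update proceeds in rounds. Each round draws $j$ uniformly from $\{1,\dots,J\}$, draws $\mathcal T$ and new anchors, and uses the network of Lemma 12. The copies of $u$ serve as the seeds $(\tilde w,w)$. Put $\mathbf k=(k_j,\frac12)$.

With probability $1/6$ each, the round damps along one of the five segments
$$\text{I}:\ \mathbf k\to(k_{j+1},0),\qquad\text{II}:\ (k_{j-1},0)\to\mathbf k,$$
$$\text{III}:\ 0\to\mathbf k,\qquad\text{IV}:\ 0\to(k_{j-1},0),\qquad\text{V}:\ 0\to(k_1,0).$$
By (15), all slopes are nonnegative, and the nonzero ones lie between $\varrho^5\bar r/C$ and $\varrho^3\bar r$. Every node receives the weight $\lambda_0=|b|/\bar r$, with the following additions.

- On I, add $\beta_i^+/\ell_i$ at inner nodes.
- On II, add $\beta_i^-/\ell_i$ at inner nodes.
- On III–V, add $\Lambda_1\varrho|b|/\ell_i$ wherever $\ell_i>0$. The number $\Lambda_1=\sigma^{-o(1)}$ is chosen below.

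These weights satisfy the hypotheses of Lemma 15.

With the remaining probability $1/6$, the round is the last one. It then draws a $\mathbf k$-copy. Let $n$ be the number of nodes. By an orthogonal transformation of $q$ and $n$ fresh Gaussians, write
$$u=k_j\tilde w+\tfrac12w+s'\sum_{i=0}^nq_i,\qquad s'=s/\sqrt{n+1}.$$
Apply $\mathrm{Kick}(p_i,r_i,\beta_i/s')$ to $q_i$ for $1\le i\le n$, and add $s'\sum_i\Delta q_i$ to $u$. We force the last round after $J_0$ rounds, which changes all estimates negligibly.

Let $\bar\rho$ be the law of $u$ on entering the last round. The six choices are equally likely. So the expected sum of any linear functional of the current law, over all rounds of one given type, equals its value at $\bar\rho$. By (18) and convexity, $\mathrm{KL}(\bar\rho)\le\mathrm{KL}(u)+\tau S$.

**Entropy.** By (14), the vector in (21) is
$$k_j\tilde w+\tfrac12w'+(s'q_0+e)+s'\sum_{i\ge1}\big(q_i+\Delta q_i+\beta_iG_i/s'\big).$$
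Given the discrete choices, we follow the joint entropy of the seeds and the $q_i$ through three steps.

1. The shear $q_0\mapsto q_0+e/s'$ preserves volume and adds $E\langle q_0,e\rangle/s'+E|e|^2/2s'^2$. The first term is negligible, because $\zeta'$ is independent of the other variables.
2. By induction, applied conditionally on the other variables, the recursive kicks add at most $\tau S$.
3. The loop map, applied conditionally on $\tilde w$, is controlled on average over $\mathcal T$ by Lemma 11 and (13).

The final linear projection does not increase entropy. So the last round adds at most $\Lambda\varrho^{-4}\sum E|R|^2+\tau S$. The sum is over $\Lambda$ residuals with $|\chi|_1\le\Lambda Mr$, evaluated under $\bar\rho$.

Apply (19) on segment III, conditioning on the anchors. Then $\tilde R$ equals $R$ up to a negligible error, and $E_0|\tilde R|^2\le\tau S$. Apart from $\tau S$, the entropy added is therefore at most the total expected dissipation times
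$$\Lambda\varrho^{-4}(Mr)^2/\lambda_0\le\Lambda\varrho^{-18}\max(r^2,|b|r)<1.$$
This proves (21).

**Mean.** We omit terms $\tau(S+|\delta|^2)$. For $u\sim\bar\rho$, put
$$X_i(\mathbf k')=\langle\delta,E_{\mathbf k'}G_i-G(a,r)\rangle.$$
Talagrand's inequality and consistency give $W_2^2(p_i,P^{r_i}_{a,r})\le Cr^2\mathrm{KL}(u)$. By Lemma 9 and (11), $X_i(\mathbf k')\ge-C\mathcal M$ for every $\mathbf k'$.

Apply (22) to each recursive kick, conditionally on the seeds, with the point $\tilde p$ of Lemma 9. Adding (17), we find that $-\langle\delta,E\Delta u+bG(a,r)\rangle$ is at least
$$E_{j,\mathcal T}\Big[\sum_i(\beta_i-\Lambda\varrho|\beta_i|)X_i(\mathbf k)+\sum_{\rm I-V}\sum_i\lambda_i\ell_i\big(X_i(\text{end})-X_i(\text{start})\big)\Big]-\Lambda\varrho|b|\mathcal M.\tag{23}$$

Let $Y_j$ be the value of $X$ at the node $(a_1,r_1)$ when $\tilde w$ has correlation $k_j$. We have three identities.

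- For inner nodes, $X_i(k_j,0)=Y_j$. Indeed, given $\tilde w$, the other seeds are then at equilibrium.
- $\sum_{\rm outer}\beta_iX_i(\mathbf k)=-bY_j$, by averaging over $\zeta'$.
- $X_i(0)=0$ for all nodes, and $X_i\equiv0$ for outer nodes with $c=0$. In particular $Y_0=0$.

Put $b_\pm=E_{\mathcal T}\sum_{\rm inner}\beta_i^\pm$, so that $b_+-b_-=b$. In (23), the terms $\beta_iX_i(\mathbf k)$ and the additions on I and II combine to
$$E_j\big[b_+(Y_{j+1}-Y_j)+b_-(Y_j-Y_{j-1})\big]=\frac{b_+(Y_{J+1}-Y_1)+b_-Y_J}J.$$
After this cancellation, every coefficient not involving $\Lambda_1$ has size at most $\Lambda\varrho|b|$. The negative ones that multiply a nonzero $X_i$ occur only at $\mathbf k$, $(k_{j-1},0)$ and $(k_1,0)$. These are the endpoints of III–V, so a large enough $\Lambda_1$ makes all such coefficients nonnegative. Their sum is at most $\Lambda\varrho|b|$. Since $X_i\ge-C\mathcal M$, this proves (22). ∎

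### 3.7 Proof of Proposition 2

Use the base $(y,\sigma)$ and put $c_*=\sqrt2h$. Both half kicks write $v=(w+q)/\sqrt2$ and apply the randomized integrator to $w$ along a ray. The interpolation nodes are placed in $[c_*/2,c_*]$. This gives
$$X_1=w-\sum_i\beta_iG_i,\qquad\sum_i\beta_i=c_*.$$
Jump nodes have $\beta_i=c_*$. At interpolation nodes, $E_{\mathcal T}\beta_i$ is negligible and $G_i$ does not depend on $\mathcal T$.

As in Lemma 16, split $q=n^{-1/2}\sum q_i$ and apply $\mathrm{Kick}(p_i,r_i,\sqrt n\beta_i)$ to $q_i$. The new velocity is then $(X_1+q')/\sqrt2$, where $q'=q+\Delta q+\sum\beta_iG_i$. By (21), replacing $q$ by $q'$ adds at most $\tau S$ to the joint entropy. By Lemma 11 and (13), replacing $w$ by $X_1$ adds on average at most
$$C\varrho^{-4}c_*^2\,E\sum_{t\in\mathcal T}|R_t|^2+\tau S.\tag{24}$$

**The half kick $\Delta^+$.** Let $w$ be a $2^{-1/2}$-copy of $v$, and use the ray from $0$ to $c_*$. Proceed in rounds as in Lemma 16. With probability $1/2$, a round damps along $0\to2^{-1/2}$ with $\lambda_i=\varrho^{1/2}$. Otherwise it performs the kicks and stops. By (19), the dissipation pays for (24). The map $(w,q)\mapsto(w+q)/\sqrt2$ sends $\nu_{c_*}\otimes\gamma$ to $\nu_h$, which proves the entropy bound.

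**The half kick $\Delta^-$.** Given $v$, draw $z$ from $\nu_{-h}$ with base $(y-hv,\sqrt{\sigma^2-h^2})$. This is the law of $(z'+Z)/\sqrt2$, where $z'$ is the image of a Gaussian seed under the exact flow from $0$ to $-c_*$. Collocation and Lemma 13 therefore sample it with entropy error $\tau S$. Set $w=(v+z)/\sqrt2$ and $q=(v-z)/\sqrt2$. Then
$$\mathrm{KL}(w,q\,|\,\nu_{-c_*}\otimes\gamma)\le\mathcal K+\tau S.$$
Use the ray from $-c_*$ to $0$, perform the kicks, and put $\xi=X_1$.

Now we damp once, keeping the same $\mathcal T$. By Lemma 13, produce $u=(\xi+Z)/\sqrt2$ with entropy error $\tau S$, and set $u^\flat=\sqrt2\xi-u$. Substituting $w=\xi+\sum\beta_iG_i$ turns the network into one with seed $\xi$. This network is consistent for $\xi\sim\gamma$ and has the same residuals, because $X_1$ is bi-Lipschitz and approximates the exact flow.

For a copy $\omega$ of $u$, feed its circuit with $\sqrt2(\omega+Z)$ as a noisy observation of $\xi$. When $\omega=u$, this is $\xi+\sqrt3Z'$. It gives valid readings of the free parts, since $|c_i|\le\varrho\sigma$.

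Apply Lemma 15 along $0\to1-\tau_0$, with spectators $(u^\flat,q')$. Take $\lambda_i=1/2$ at jump nodes and $\lambda_i=\varrho^{1/2}$ at the others. Add $\Delta u/2$ to the velocity. Up to negligible errors, the slopes are $\sqrt2c_i$ and the endpoint is $\omega=u$.

To use (19), let $\mathsf P$ be the Ornstein–Uhlenbeck operator with correlation $2^{-1/2}$. The function $\tilde R(\omega)$ has the form $\mathsf P\hat R$, where $\hat R$ is the mean output of the circuit as a function of $(\omega+Z)/\sqrt2$. Also $R=\mathsf P\tilde R$, up to a negligible error. Hence
$$E_0|\tilde R|^2=\langle\hat R,\mathsf P^2\hat R\rangle_{L^2(\gamma)}\le\tau S.$$
By Jensen's inequality, $E|R(\xi)|^2\le2E|\tilde R(u)|^2+\tau S$. So the dissipation again pays for (24), which proves the entropy bound.

**The means.** Take $\tilde a=y-\delta$ and $\ell=\langle\delta,G(y,\sigma)-G(y-\delta,\sigma)\rangle$. Let $X_i=\langle\delta,E[G_i\,|\,\mathcal T]-G(y,\sigma)\rangle$, under the law at which the kicks are made. We again omit negligible terms. Lemma 9 gives
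$$X_i\ge-(1+C\sigma^2)\ell-C\sigma^2\mathcal K.$$
For either half kick, (22) and (17) give
$$-\sqrt2\,\langle\delta,E\Delta^\pm v+hG(y,\sigma)\rangle\ge E_{\mathcal T}\sum_i\big(\beta_i-\Lambda\varrho|\beta_i|+\lambda_ic_i\big)X_i-\Lambda\varrho c_*(\ell+\mathcal K).$$
At interpolation nodes, the terms $\beta_iX_i$ average to zero. The remaining coefficients there are nonnegative and sum to $o(c_*)$.

At jump nodes the coefficients are positive. There is on average one jump, at a uniform position on the ray. Their expected sum is thus $(1+o(1))c_*$ for $\Delta^+$. For $\Delta^-$ we have $\lambda_i=1/2$, and $c_i$ is uniform on $[-c_*,0]$. So the expected sum is $(3/4+o(1))c_*$. Since $c_*=\sqrt2h$, this proves (5). ∎

### 3.8 Removing Hessian-vector products

**Lemma 17.** *Under the hypotheses of Theorem 5 or 6, the algorithm can be run with gradients of $U$ alone. This uses one evaluation per oracle call and adds an arbitrarily small $W_2$ error, uniformly in $U$.*

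*Proof.* Take $x_0=0$. Let $U^t$ be the average of $U$ over balls of radius $t$. It is $C^2$ and has the same curvature bounds. Moreover $|U^t-U|\le t^2/2$ and $|\nabla U^t-\nabla U|\le t$. For small $t$, its Gibbs measure therefore has log-Sobolev constant at least $K/2$ and is uniformly close to $\mu$ in $W_2$.

Run the algorithm for $U^t$ with two substitutions. Replace $\nabla U^t$ by $\nabla U$. For a unit vector $e$, replace $\nabla^2U^t(x)e$ by $(\nabla U(x+te)-\nabla U(x))/t$, and extend homogeneously. Choose $t=2^{-j}$, with $j$ uniform on $\{n,\dots,2n\}$.

Both runs consist of a bounded number of linear combinations, gradient calls and norm-nonincreasing products. By A.1, all vectors are bounded by $C'(1+\sum|Z|)$, where the sum is over the Gaussians used. Here $C'$ depends on $d$ and $\sigma$, but not on $U$ or $t$. Every query has its own noise $\tau_0Z$, which is used nowhere else. The laws of the queries are thus uniformly tight and have uniformly bounded densities.

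Fix a ball and $\eta>0$. Call $x$ *bad* if the substitute for $\nabla^2U^t(x)e$ errs by more than $\eta$ for some unit $e$. We bound the bad set by a square-function argument, as in [8].

Let $g$ be $\nabla U$ times a cutoff that equals one near the ball. For fixed $e$, the error is obtained from $g$ by a Fourier multiplier bounded by $C_d|\xi|\min(t|\xi|,(t|\xi|)^{-1})$. By Plancherel's theorem, its squared $L^2$ norms sum over dyadic $t$ to at most $C_d\|\nabla g\|_{L^2}^2$. The error is $2$-Lipschitz in $e$, so a finite net of directions suffices. Hence the bad set in the ball has expected volume $O(1/n)$, uniformly in $U$.

Couple the two runs by coupling the noise of each query maximally. As long as the queries agree and are not bad, all other vectors differ by $O(t+\eta)(1+\sum|Z|)$. The probability that the coupling fails is arbitrarily small if we choose the ball large, then $\eta$ small, then $n$ large. The bound $C'(1+\sum|Z|)$ controls the outputs on that event. The number of evaluations does not depend on $n$. ∎

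## References

Standard facts on log-Sobolev and transport inequalities can be found in [9].

1. J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.
2. N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. arXiv:2211.11003.
3. F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
4. F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906.
5. F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
6. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
7. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. J. ACM, 2024.
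8. J. R. Dorronsoro. A characterization of potential spaces. Proc. Amer. Math. Soc. 95, 1985.
9. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
10. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
11. S. Kandasamy and D. Nagaraj. The Poisson midpoint method for Langevin dynamics. NeurIPS, 2024.
12. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.
13. R. Li, H. Zha and M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. arXiv:2006.09230.
14. K. Lim and M. Tao. Appropriate state-dependent friction coefficient accelerates kinetic Langevin dynamics. arXiv:2312.07817.
15. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
16. J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933.
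17. OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
18. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
19. R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. NeurIPS, 2019.
20. B. Yuan, W. Guo and Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
21. H. Zhou and T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
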